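# When is the Derivative of a Nonlinear Variational Inequality a Complementarity Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities in a Hilbert space, governed by a proper closed convex function $\Phi$ and by a Lipschitz continuous, strongly monotone operator that is semi-differentiable at the solution. Adly and Bourdin proved that the derivative of the solution with respect to the right-hand side solves a complementarity problem when $\Phi$ is positively homogeneous and $\partial\Phi(0)$ is polyhedric. We replace these two assumptions by one condition, asymptotic polyhedricity, which is necessary and sufficient. In separable spaces we prove two further results. First, the condition holds for almost every right-hand side, with respect to a nondegenerate Gaussian measure, when $\Phi$ is a series of support functions of polytopes that contain the origin and have summable Gaussian widths. This covers some LASSO problems with infinite dictionaries for which polyhedricity fails almost everywhere. Second, if the condition holds for every right-hand side in an open set, then polyhedricity holds on a dense $G_\delta$ subset of that set. This subset can be Haar null.

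*Keywords:* Variational inequalities, complementarity problems, polyhedricity, twice epi-differentiability, Gaussian measures, Baire category.

*2020 Mathematics Subject Classification:* 49J40, 49J52, 90C31, 90C33.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\Gamma_0(\mathcal H)$ is the set of proper closed convex functions on $\mathcal H$. We write $A\in\mathcal A(\mathcal H)$ if $A:\mathcal H\to\mathcal H$ is $M$-Lipschitz continuous and $\alpha$-strongly monotone for some $M\ge\alpha>0$. The conjugate of $\Phi$ is $\Phi^*$. The polar of a cone $K$ is $K^\circ$, and its dual is $K^\star=-K^\circ$. The other notation is standard and is recalled in Section 2.1.

### 1.1. Variational inequalities and their derivatives

Let $(A,\Phi)\in\mathcal A(\mathcal H)\times\Gamma_0(\mathcal H)$. For each $f\in\mathcal H$, the variational inequality
$$\langle A(u)-f,y-u\rangle+\Phi(y)-\Phi(u)\ge0,\qquad\forall y\in\mathcal H,\tag{VI}$$
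has exactly one solution $u=S(f)$. We set
$$V(f):=f-A(S(f))\in\partial\Phi(S(f)).$$
The maps $S$ and $V$ are Lipschitz continuous, with constants $1/\alpha$ and $1+M/\alpha$.

Given a curve $(f_t)_{t\ge0}$ that is differentiable at $t=0$, put $u_t:=S(f_t)$ and $v_0:=V(f_0)$. Suppose that $A$ has a semi-differential $D_sA(u_0)$. We ask when $u_0'$ exists and solves a complementarity problem
$$K\ni u_0'\perp D_sA(u_0)(u_0')-f_0'\in K^\star,\tag{CP$_K$}$$
where the closed convex cone $K$ does not depend on $f_0'$.

### 1.2. Sensitivity analysis in the literature

**Results under polyhedricity.** Haraux [13] and Mignot [14] treated linear operators and indicator functions of polyhedric sets; see [22] for a survey of these sets. Christof and Wachsmuth [9, Theorem 2.3] treated linear operators and positively homogeneous functions, that is, support functions $\Phi=\sigma_C$ with $C=\partial\Phi(0)$.

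Adly and Bourdin [2, Theorem 1.1] extended this to nonlinear operators. If $C$ is polyhedric at $v_0$ for $u_0$, they obtain (CP$_K$) with
$$K=\mathrm T_{\mathrm N_C(v_0)}(u_0).\tag{1}$$
They ask which functions, and in particular which support functions, have the indicator function of a cone as second-order epi-derivative [2, Remark 2.5]. They also ask which conditions can replace polyhedricity [2, Section 3]. One classical relaxation is the extended polyhedricity of Bonnans and Shapiro [6].

**Results under twice epi-differentiability.** Rockafellar's twice epi-differentiability [18] of $\Phi$ is sufficient for the existence of $u_0'$ [1]. It is also necessary: see Do [12] for $A=\mathrm{Id}$, Noll [16] for projections, and Christof and Wachsmuth [10, Theorem 4.1] for differentiable nonlinear operators. These results express $u_0'$ through the second-order epi-derivative. For a given function, one still has to show that this epi-derivative exists and to compute it.

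**Almost everywhere results.** For the generalized LASSO in $\mathbb R^n$ with finitely many terms, Tibshirani and Taylor [20] computed the derivative of the fit almost everywhere. Vaiter et al. [21] extended this to partly smooth functions in finite dimensions. Both arguments use the local stability of the active structure, which can fail for infinite sums.

### 1.3. Main results, contributions and structure of the paper

**Definition 1.1.** Let $\Phi\in\Gamma_0(\mathcal H)$ and $v\in\partial\Phi(u)$. The *flat cone* $\mathrm F_\Phi(u|v)$ consists of all $h\in\mathcal H$ for which there are $h_t\to h$, as $t\downarrow0$, with
$$\Phi(u+th_t)-\Phi(u)-t\langle v,h_t\rangle=o(t^2).$$
We call $\Phi$ *asymptotically polyhedric* at $u$ for $v$ if
$$\mathrm F_\Phi(u|v)^\circ\subset\mathrm F_{\Phi^*}(v|u).$$
We call $\Phi$ *polyhedric* at $u$ for $v$ if $\mathrm T_{\partial\Phi^*(v)}(u)^\circ\subset\mathrm T_{\partial\Phi(u)}(v)$.

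For $\Phi=\sigma_C$, the last condition is the usual polyhedricity of $C$ at $v$ for $u$; see (4) below.

**Theorem 1.2.** *Let $(A,\Phi)\in\mathcal A(\mathcal H)\times\Gamma_0(\mathcal H)$, $f_0\in\mathcal H$, $u_0=S(f_0)$ and $v_0=V(f_0)$. If $A$ is semi-differentiable at $u_0$, the following assertions are equivalent.*

(i) *$\Phi$ is asymptotically polyhedric at $u_0$ for $v_0$.*

(ii) *There is a closed convex cone $K$ such that, for every curve $t\mapsto f_t$ starting at $f_0$ and differentiable at $0$, the derivative $u_0'$ exists and is the unique solution to* (CP$_K$).

(iii) *For every $g$ in a dense subset of $\mathcal H$, the directional derivative $h=S'(f_0;g)$ exists and satisfies $\langle h,D_sA(u_0)(h)-g\rangle=0$.*

(iv) *$\Phi$ is twice epi-differentiable at $u_0$ for $v_0$, and its second-order epi-derivative is the indicator function of a closed convex cone $K$.*

*In* (ii) *and* (iv) *one necessarily has $K=\mathrm F_\Phi(u_0|v_0)$.*

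*When $\Phi=\sigma_C$, assertion* (ii) *holds with the particular cone* (1) *if and only if, for every $k\in\mathrm T_C(v_0)\cap u_0^\perp$, there are points $c_t\in C$ with*
$$\frac{c_t-v_0}{t}\to k\qquad\text{and}\qquad\langle u_0,v_0-c_t\rangle=o(t^2).\tag{2}$$

The second result verifies the condition for a class of functions, with no assumption on the solution. Let $\gamma$ be a nondegenerate Gaussian measure with Cameron–Martin space $\mathcal H_\gamma$, and let $\hat a$ be the centered Gaussian variable associated with $a\in\mathcal H_\gamma$. The *Gaussian width* of a polytope $C\subset\mathcal H_\gamma$ (the convex hull of finitely many points) is
$$w_\gamma(C):=\int\max_{a\in C}\hat a\,d\gamma .$$

**Theorem 1.3.** *Let $\mathcal H$ be separable and let $\gamma$ be a nondegenerate Gaussian measure on $\mathcal H$. Let $C_i\subset\mathcal H_\gamma$ be polytopes containing $0$, and suppose that*
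$$\Phi=\sum_{i\ge1}\sigma_{C_i},\qquad\sum_{i\ge1}w_\gamma(C_i)<\infty .$$
*Let $A\in\mathcal A(\mathcal H)$. Then, for $\gamma$-almost every $f_0$, the function $\Phi$ is asymptotically polyhedric at $u_0=S(f_0)$ for $v_0=V(f_0)$, and its flat cone is*
$$K=\big(\partial\Phi(u_0)-\partial\Phi(u_0)\big)^\perp.\tag{3}$$
*For such $f_0$, if $A$ is semi-differentiable at $u_0$, assertion* (ii) *of Theorem 1.2 holds with this cone.*

In $\mathbb R^n$ the summability assumption just means that $\Phi$ is finite. In any separable space, a suitable $\gamma$ exists for $\Phi=\sum_i|\langle a_i,\cdot\rangle|$ as soon as $\sum_i\|a_i\|^{2/3}<\infty$ (Example 2.8).

The third result is a converse to the theorems of Haraux, Mignot, and Adly and Bourdin.

**Theorem 1.4.** *Let $\mathcal H$ be separable, $(A,\Phi)\in\mathcal A(\mathcal H)\times\Gamma_0(\mathcal H)$, and let $U\subset\mathcal H$ be open. Assume that $\Phi$ is asymptotically polyhedric at $S(f)$ for $V(f)$, for every $f\in U$. Then there is a dense $G_\delta$ subset $U_0$ of $U$ such that, for every $f\in U_0$, the function $\Phi$ is polyhedric at $u=S(f)$ for $v=V(f)$, and $K=\mathrm F_\Phi(u|v)$ is a linear subspace.*

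*If $\dim\mathcal H<\infty$, one can take $U_0$ open and such that, for $f\in U_0$, the graph of $\partial\Phi$ coincides near $(u,v)$ with $(u,v)+K\times K^\perp$.*

**Comparison with earlier work.**

(i) Theorem 1.2 contains [2, Theorem 1.1], removes positive homogeneity, and answers the questions in [2, Remark 2.5 (i), (ii)]. The link between its assertions (ii) and (iv) is essentially known [1, 10, 12]. The contribution lies in the criteria (i), (iii) and (2). The use of a function together with its conjugate is modeled on the duality theory of Mosco convergence [3, 15].

(ii) Condition (2) is strictly weaker than extended polyhedricity (Example 2.7). Moreover, the derivative can solve a complementarity problem on a cone different from (1) (Example 2.6).

(iii) Theorem 1.3 extends the formula of [20], in the strongly monotone setting, to infinite sums, infinite dimensions and nonlinear operators. Almost everywhere differentiability of $S$ is classical [17]. What has to be proved is that the accumulation of kinks creates neither curvature nor additional constraints. In Example 2.8, both the hypothesis of [2] and the formula (1) fail almost everywhere, while (3) is correct almost everywhere. Estimating a divergence by Gaussian integration by parts goes back to Stein [19].

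(iv) Theorem 1.4 shows that any condition giving (CP$_K$) on a whole open set implies polyhedricity generically. Its proof uses an ordering argument of Brézis–Browder type [7]. Its finite-dimensional part is a Liouville-type rigidity property, related to the functions with orthogonal Hessian studied in [11]. Counterexample 2.9 and Remark 2.10 show in which respects it is sharp.

**Structure of the paper.** Section 2.1 collects the tools. Sections 2.2 to 2.4 prove the three theorems, and Section 2.5 gives examples and counterexamples. Section 3 concludes, and Appendix A proves a lemma on flat cones.

## 2. Proofs of the main results and illustrative examples

### 2.1. Reminders from convex analysis and Gaussian analysis

For a closed convex set $C$, we write $\iota_C$ and $\sigma_C$ for its indicator and support functions. Its radial, tangent and normal cones at $v\in C$ are $\mathrm R_C(v)=\mathbb R_+(C-v)$, $\mathrm T_C(v)=\overline{\mathrm R_C(v)}$ and $\mathrm N_C(v)=\mathrm T_C(v)^\circ$.

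Let $\Phi=\sigma_C$ and $v\in\partial\Phi(u)$. Then $\partial\Phi^*(v)=\mathrm N_C(v)$ and $\partial\Phi(u)=C\cap(v+u^\perp)$, so that
$$\mathrm T_{\partial\Phi^*(v)}(u)^\circ=\mathrm T_C(v)\cap u^\perp,\qquad\mathrm T_{\partial\Phi(u)}(v)=\overline{\mathrm R_C(v)\cap u^\perp}.\tag{4}$$
Polyhedricity of $C$ at $v$ for $u$ is the equality of these two cones.

A Lipschitz continuous map $A$ is *semi-differentiable* at $u$ if $(A(u+th)-A(u))/t$ has a limit $D_sA(u)(h)$ as $t\downarrow0$, for every $h$. For $A\in\mathcal A(\mathcal H)$, the map $D_sA(u)$ inherits the constants $\alpha$ and $M$, and it vanishes at $0$.

For $\Phi\in\Gamma_0(\mathcal H)$ and $v\in\partial\Phi(u)$, put
$$E(h):=\Phi(u+h)-\Phi(u)-\langle v,h\rangle,\qquad G_t:=\frac{\operatorname{gph}\partial\Phi-(u,v)}{t}.$$
Then $E^*(k)=\Phi^*(v+k)-\Phi^*(v)-\langle u,k\rangle$, and both $E$ and $E^*$ are nonnegative. The conjugate of $\Delta_t:=E(t\,\cdot)/t^2$ is $E^*(t\,\cdot)/t^2$.

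The function $\Phi$ is *twice epi-differentiable* at $u$ for $v$ if $\Delta_t$ Mosco-converges to some function $\Delta$. This means that, for all $t_n\downarrow0$ and all $h$, one has $\liminf\Delta_{t_n}(h_n)\ge\Delta(h)$ whenever $h_n\rightharpoonup h$, and $\Delta_{t_n}(h_n)\to\Delta(h)$ for some $h_n\to h$. The second-order epi-derivative is $\Delta$, up to a factor $2$ that plays no role here.

We use the following classical results.

- *Mosco* [15]. Mosco convergence in $\Gamma_0(\mathcal H)$ is preserved by conjugation.
- *Brøndsted–Rockafellar* [8]. If $v$ is an $\varepsilon$-subgradient of $\Phi$ at $y$, there is $(y',v')\in\operatorname{gph}\partial\Phi$ with $\|y'-y\|\le\sqrt\varepsilon$ and $\|v'-v\|\le\sqrt\varepsilon$.
- *Baire.* A pointwise limit of a sequence of continuous maps, from a completely metrizable space to a metric space, is continuous at each point of a dense $G_\delta$ set.

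Now let $\gamma$ be a nondegenerate Gaussian measure, with any mean, on a separable space $\mathcal H$; see [5]. The space $(\mathcal H_\gamma,\|\cdot\|_\gamma)$ embeds continuously and densely in $\mathcal H$. The map $a\mapsto\hat a$ is linear, and $\hat a$ has variance $\|a\|_\gamma^2$. Lipschitz continuous maps from $\mathcal H$ to a Hilbert space are Gâteaux differentiable $\gamma$-almost everywhere ([17], [4, Chapter 6]). Differentiating the Cameron–Martin formula gives
$$\int\partial_aq\,d\gamma=\int q\,\hat a\,d\gamma\tag{5}$$
for every $a\in\mathcal H_\gamma$ and every bounded Lipschitz continuous $q:\mathcal H\to\mathbb R$.

Finally, a Borel set is *Haar null* if some Borel probability measure vanishes on all its translates.

### 2.2. Proof of Theorem 1.2

We need two lemmas. The first is proved in Appendix A.

**Lemma 2.1.** *Let $\Phi\in\Gamma_0(\mathcal H)$, $v\in\partial\Phi(u)$, $K=\mathrm F_\Phi(u|v)$ and $L=\mathrm F_{\Phi^*}(v|u)$.*

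(a) *If $\operatorname{dist}((h,k),G_t)\to0$ and $\langle h,k\rangle=0$, then $h\in K$ and $k\in L$.*

(b) *One has $K=\{h:\operatorname{dist}((h,0),G_t)\to0\}$ and $L=\{k:\operatorname{dist}((0,k),G_t)\to0\}$.*

(c) *The sets $K$ and $L$ are closed convex cones with $L\subset K^\circ$, $\mathrm T_{\partial\Phi^*(v)}(u)\subset K$ and $\mathrm T_{\partial\Phi(u)}(v)\subset L$.*

(d) *If $\Phi$ is polyhedric at $u$ for $v$, then it is asymptotically polyhedric there and $K=\mathrm T_{\partial\Phi^*(v)}(u)$.*

A set $G\subset\mathcal H\times\mathcal H$ is *$\rho$-hypomonotone* if $\langle h-h',k-k'\rangle\ge-\rho\|h-h'\|^2$ for all $(h,k),(h',k')\in G$. Theorem 1.2 needs only $\rho=0$.

**Lemma 2.2.** *Let $0\le\rho<\alpha$ and let $K$ be a closed convex cone. Let $(G_t)_{t>0}$ be $\rho$-hypomonotone sets such that*
$$\operatorname{dist}((h,0),G_t)\to0\quad(h\in K),\qquad\operatorname{dist}((0,k),G_t)\to0\quad(k\in K^\circ).$$
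*Let $D_t$ be $M$-Lipschitz continuous and $\alpha$-strongly monotone maps converging pointwise to $D$. If $(h_t,k_t)\in G_t$ and $g_t:=D_t(h_t)+k_t\to g$, then $h_t$ converges to the unique solution $h$ of*
$$K\ni h\perp D(h)-g\in K^\star .$$

*Proof.* The limit problem is (VI) for the pair $(D,\iota_K)$, so it has a unique solution $h$. Put $k:=g-D(h)$. Then $k\in K^\circ$ and $\langle h,k\rangle=0$.

Choose $(p_t,q_t)\in G_t$ tending to $(0,0)$. Hypomonotonicity of $G_t$ and strong monotonicity of $D_t$ give
$$(\alpha-\rho)\|h_t-p_t\|\le\|g_t-D_t(p_t)-q_t\|.$$
Hence $h_t$ and $k_t$ stay bounded as $t\downarrow0$.

Fix $\mu>0$. Comparing $(h_t,k_t)$ with points of $G_t$ that tend to $(0,\mu k)$, we get
$$\mu\langle h_t,k\rangle\le\langle h_t,k_t\rangle+\rho\|h_t\|^2+o(1).$$
Since $\mu$ is arbitrary, $\limsup\langle h_t,k\rangle\le0$. Comparing with points that tend to $(h,0)$, we get $\langle h_t-h,k_t\rangle\ge-\rho\|h_t-h\|^2-o(1)$. Therefore
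$$\langle h_t-h,k_t-k\rangle\ge-\rho\|h_t-h\|^2-o(1).$$
On the other hand $k_t-k=D_t(h)-D_t(h_t)+o(1)$, so the left-hand side is at most $-\alpha\|h_t-h\|^2+o(1)$. As $\rho<\alpha$, we conclude that $h_t\to h$. $\square$

We now prove Theorem 1.2. Write $K=\mathrm F_\Phi(u_0|v_0)$, $L=\mathrm F_{\Phi^*}(v_0|u_0)$ and $D=D_sA(u_0)$.

*(i) implies (ii).* By (i) and Lemma 2.1, the sets $G_t$ built at $(u_0,v_0)$ satisfy the assumptions of Lemma 2.2 with $\rho=0$. Apply that lemma with
$$D_t=\frac{A(u_0+t\,\cdot)-A(u_0)}t,\qquad h_t=\frac{u_t-u_0}t,\qquad k_t=\frac{V(f_t)-v_0}t .$$
Here $g_t=(f_t-f_0)/t\to f_0'$, and (ii) follows with the cone $K$.

No other cone $K'$ can satisfy (ii). Indeed, $K'$ must be the set of all derivatives $u_0'$, because each $h\in K'$ solves (CP$_{K'}$) for $f_0'=D(h)$.

*(ii) implies (iii).* Take $f_t=f_0+tg$.

*(iii) implies (i).* The difference quotients of $S$ are uniformly Lipschitz continuous in $g$, so (iii) extends to every $g\in\mathcal H$. Take $g\in K^\circ$, and put $h=S'(f_0;g)$ and $k=g-D(h)=V'(f_0;g)$. The pair $(h,k)$ is a limit of points of $G_t$ and $\langle h,k\rangle=0$. By Lemma 2.1(a), $h\in K$ and $k\in L$. Then
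$$\alpha\|h\|^2\le\langle D(h),h\rangle=\langle g,h\rangle\le0 .$$
Thus $h=0$ and $g=k\in L$.

*(i) implies (iv).* For $h\in K$, both conditions for Mosco convergence to $\iota_K$ follow from $\Delta_t\ge0$ and the definition of $K$. Let $h\notin K$, $t_n\downarrow0$ and $h_n\rightharpoonup h$. For each $k\in K^\circ=L$ there are $k_n\to k$ with $\Delta_{t_n}^*(k_n)\to0$. The Fenchel–Young inequality gives $\liminf\Delta_{t_n}(h_n)\ge\langle h,k\rangle$. The supremum of the right-hand side over $k\in K^\circ$ is $+\infty$, as required.

*(iv) implies (i).* Suppose that $\Delta_t$ Mosco-converges to $\iota_{K'}$. For $h\in K'$, the quantity $\inf_{h'}(\|h'-h\|+\Delta_t(h'))$ tends to $0$ along every sequence $t_n\downarrow0$, so $K'\subset K$. By Mosco's theorem the same argument applies to the conjugates, and gives $K'^\circ\subset L$. Hence $K^\circ\subset K'^\circ\subset L\subset K^\circ$. This proves (i) and $K'=K$.

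*The case $\Phi=\sigma_C$.* Let $K_0$ be the cone (1), so that $K_0\subset K$. Since $E^*(k)=\iota_C(v_0+k)-\langle u_0,k\rangle$, formula (4) shows that condition (2) means $K_0^\circ\subset L$. If it holds, then $K^\circ\subset K_0^\circ\subset L\subset K^\circ$, which gives (i) and $K=K_0$. Conversely, (i) and $K=K_0$ give $K_0^\circ\subset L$. This completes the proof of Theorem 1.2. $\square$

**Remark 2.3.** The equivalence of (i) and (ii) has a nonconvex version. Replace $\partial\Phi$ by an operator whose graph is $\rho$-hypomonotone with $\rho<\alpha$, and assume that the corresponding inclusion is solvable for all $f$ near $f_0$. This applies to the subdifferential of any $\Phi$ such that $\Phi+\frac\rho2\|\cdot\|^2\in\Gamma_0(\mathcal H)$. Define $K$ and $L$ by the formulas of Lemma 2.1(b). Then (ii) holds if and only if $K^\circ=L$ and $L^\circ=K$.

Sufficiency is Lemma 2.2. Conversely, let (ii) hold with a cone $K'$. Taking $f_0'\in D(K')$ and then $f_0'\in K'^\circ$ gives $K'\subset K$ and $K'^\circ\subset L$. Hypomonotonicity gives $\mu\langle h,k\rangle\le\rho\|h\|^2$ for $h\in K$, $k\in L$ and $\mu>0$, so $\langle h,k\rangle\le0$. Therefore $K=K'$ and $L=K'^\circ$.

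### 2.3. Proof of Theorem 1.3

Let $W_\Phi(u)$ be the closed linear span of $\partial\Phi(u)-\partial\Phi(u)$. The main task is to show that the derivative of $V$ takes its values in $W_\Phi(S(f))$ for almost every $f$. We smooth the tail of the series, bound the defect by a divergence, and integrate by parts.

**Lemma 2.4.** *Let $(A,\Phi)\in\mathcal A(\mathcal H)\times\Gamma_0(\mathcal H)$. If $S$ and $V$ have Gâteaux derivatives $J$ and $B$ at $f$, then*
$$\alpha\|Jg\|^2\le\langle Jg,g\rangle,\qquad\|g-Bg\|\le M\|Jg\|\qquad(g\in\mathcal H),\tag{6}$$
*and $W_\Phi(S(f))\subset\ker J=\ker J^\top$.*

*Proof.* The inequalities (6) hold for the difference quotients, by monotonicity of $\partial\Phi$ and the properties of $A$. They pass to the limit.

Let $u=S(f)$, $v=V(f)$ and $c\in\partial\Phi(u)$. Then $S(f+t(c-v))=u$ for $t\in[0,1]$, so $J(c-v)=0$. This proves the inclusion.

If $Jw=0$, then $0\le\langle J(g+sw),g+sw\rangle=\langle Jg,g\rangle+s\langle Jg,w\rangle$ for all $s\in\mathbb R$ and all $g$. Hence $J^\top w=0$. The same argument applies to $J^\top$. $\square$

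If $C$ is a polytope, then $\partial\sigma_C(u)$ is the convex hull of the vertices that maximize $\langle\cdot,u\rangle$. Consequently
$$\partial\sigma_C(u')\subset\partial\sigma_C(u)\quad\text{for all $u'$ close enough to $u$.}\tag{7}$$

**Lemma 2.5.** *In Lemma 2.4, suppose that $\Phi=\sigma_C+\Theta$, where $C$ is a polytope and $\Theta$ is a convex $C^2$ function of finitely many continuous linear forms. Let $u=S(f)$ and $\Lambda=\nabla^2\Theta(u)$, and let $\Pi$ be the orthogonal projector onto $W_{\sigma_C}(u)^\perp$. Then*
$$\|\Pi B\|\le\kappa\operatorname{tr}(\Lambda J),\qquad\kappa:=4M^2/\alpha^2 .$$

*Proof.* For $f'$ near $f$, (7) gives $V(f')-\nabla\Theta(S(f'))\in\partial\sigma_C(u)$. The projector $\Pi$ is constant on this set, so differentiation yields $\Pi B=\Pi\Lambda J$. By Lemma 2.4, $J=\Pi J\Pi$.

The operator $\Lambda_0:=\Pi\Lambda\Pi$ is symmetric, nonnegative and of finite rank. Let $\lambda_j>0$ be its nonzero eigenvalues, with orthonormal eigenvectors $b_j$. Then
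$$\Pi B=\Lambda_0J,\qquad\tau:=\operatorname{tr}(\Lambda J)=\sum_j\lambda_j\langle Jb_j,b_j\rangle,$$
and each term of the sum is nonnegative. The claim is clear if $\Lambda_0=0$. If $\tau\ge1/2$, it follows from $\|B\|\le1+M/\alpha\le\kappa/2$.

In the remaining case, let $\lambda$ be the largest $\lambda_j$, let $b$ be the corresponding vector, and put $\beta=\langle Jb,b\rangle$. Then $\langle Bb,b\rangle=\langle\Lambda_0Jb,b\rangle=\lambda\beta\le\tau<1/2$. By (6),
$$\tfrac12\le\langle b-Bb,b\rangle\le M\|Jb\|\le M\sqrt{\beta/\alpha}.$$
Thus $\beta\ge\alpha/(4M^2)$, and $\|\Pi B\|\le\lambda/\alpha\le\tau/(\alpha\beta)\le\kappa\tau$. $\square$

We now prove Theorem 1.3. Since $0\in C_i$, every $a\in C_i$ satisfies
$$\|a\|_\gamma=\sqrt{2\pi}\int\max(\hat a,0)\,d\gamma\le\sqrt{2\pi}\,w_\gamma(C_i).$$
The radii $r_i:=\max_{a\in C_i}\|a\|$ therefore have a finite sum $r$, and $\Phi$ is $r$-Lipschitz continuous. Put
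$$\Phi_N:=\sigma_{C_1+\dots+C_N},\qquad W_N:=W_{\Phi_N},\qquad\delta_N:=\sum_{i>N}w_\gamma(C_i).$$
The subdifferential sum rule gives $W_N(u)\subset W_\Phi(u)$ for every $u$. The integer $N$ is fixed in Steps 1 to 3.

**Step 1: smoothing the tail.** Let $Z_i$ be the vertex set of $C_i$. For $m>N$, choose $\varepsilon_m>0$ with $\varepsilon_m\sum_{i\le m}\log|Z_i|\le1/m$, and set
$$\Theta_m(u):=\sum_{N<i\le m}\varepsilon_m\log\sum_{a\in Z_i}e^{\langle a,u\rangle/\varepsilon_m}.$$
Its gradient has the form
$$\nabla\Theta_m(u)=\sum_{N<i\le m}\sum_{a\in Z_i}p_{i,a}(u)\,a,\tag{8}$$
where the functions $p_{i,a}\ge0$ are smooth and Lipschitz continuous, and $\sum_{a\in Z_i}p_{i,a}=1$. The error $e_m:=\Phi-\Phi_N-\Theta_m$ satisfies $|e_m(u)|\le1/m+\|u\|\sum_{i>m}r_i$.

Let $S_m$ and $V_m$ be the maps associated with $(A,\Phi_N+\Theta_m)$. We have $\|V_m\|\le r$, so $(S_m(f))_m$ is bounded for each $f$. Adding the two variational inequalities gives
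$$\alpha\|S_m(f)-S(f)\|^2\le e_m(S_m(f))-e_m(S(f))\longrightarrow0 .$$
Hence $S_m\to S$ and $V_m\to V$ pointwise. We denote by $J_m,B_m,J,B$ the Gâteaux derivatives of $S_m,V_m,S,V$, which exist almost everywhere.

**Step 2: a bound independent of $m$.** Let $\tau_m(f):=\operatorname{tr}\big(\nabla^2\Theta_m(S_m(f))J_m(f)\big)$. By (8) and the chain rule, almost everywhere,
$$\tau_m=\sum_{N<i\le m}\sum_{a\in Z_i}\partial_a(p_{i,a}\circ S_m).$$
Formula (5) then gives
$$\int\tau_m\,d\gamma=\sum_{N<i\le m}\int\sum_{a\in Z_i}(p_{i,a}\circ S_m)\,\hat a\,d\gamma\le\delta_N .$$
By Lemma 2.5, for every $g\in\mathcal H$,
$$\int\operatorname{dist}\big(B_m(f)g,W_N(S_m(f))\big)\,d\gamma(f)\le\kappa\delta_N\|g\|.\tag{9}$$

**Step 3: the limit $m\to\infty$.** Fix $g\in\mathcal H_\gamma$. For $e\in\mathcal H$ and a bounded Lipschitz continuous function $\psi$, formula (5) yields
$$\int\psi\,\langle B_mg,e\rangle\,d\gamma=\int\langle V_m,e\rangle(\psi\hat g-\partial_g\psi)\,d\gamma .$$
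By dominated convergence, the right-hand side tends to the same expression with $V$, which equals $\int\psi\langle Bg,e\rangle\,d\gamma$. The functions $\psi e$ span a dense subspace of $L^2(\gamma;\mathcal H)$, and $\|B_mg\|\le(1+M/\alpha)\|g\|$. Hence $B_mg\rightharpoonup Bg$ in $L^2(\gamma;\mathcal H)$.

The map $u\mapsto W_N(u)$ takes finitely many values, each on a Borel set. Let
$$\Omega_m:=\{f:W_N(S_m(f))\subset W_N(S(f))\}.$$
By (7), each $f$ belongs to $\Omega_m$ for all large $m$, so $\gamma(\Omega_m)\to1$. Consider the continuous convex functional
$$I_N(X):=\int\operatorname{dist}\big(X(f),W_N(S(f))\big)\,d\gamma(f),\qquad X\in L^2(\gamma;\mathcal H).$$
Splitting the integral over $\Omega_m$ and its complement, we obtain from (9)
$$I_N(B_mg)\le\kappa\delta_N\|g\|+(1+M/\alpha)\|g\|\,(1-\gamma(\Omega_m)).$$
Since $I_N$ is weakly lower semicontinuous, $I_N(Bg)\le\kappa\delta_N\|g\|$.

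**Step 4: identification of the flat cones.** As $\delta_N\to0$, Step 3 shows that $\inf_N\operatorname{dist}(B(f)g,W_N(S(f)))=0$ almost everywhere. Let $g$ run through a countable subset of $\mathcal H_\gamma$ that is dense in $\mathcal H$. We find that, for almost every $f$,
$$\operatorname{ran}B(f)\subset W:=W_\Phi(S(f)).$$

Fix such an $f$, and let $K$ and $L$ be the two flat cones at $(S(f),V(f))$. Lemma 2.4 gives $W\subset\ker J$. Conversely, if $Jg=0$, then (6) gives $g=Bg\in W$. Therefore
$$\ker J=\operatorname{ran}B=W,\qquad\overline{\operatorname{ran}J}=(\ker J^\top)^\perp=W^\perp .$$
For every $g$, the pair $(Jg,Bg)$ is thus orthogonal, and it is a limit of points of $G_t$. Lemma 2.1 gives $W^\perp\subset K$ and $W\subset L$. Hence $K^\circ\subset W\subset L\subset K^\circ$. This proves asymptotic polyhedricity and (3). The last assertion of Theorem 1.3 follows from Theorem 1.2. $\square$

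### 2.4. Proof of Theorem 1.4

For every $A\in\mathcal A(\mathcal H)$, the map $(S,V)$ is a homeomorphism from $\mathcal H$ onto $\operatorname{gph}\partial\Phi$, with inverse $(u,v)\mapsto A(u)+v$. The assumption and the conclusions concern only points of this graph, so we may take $A=\mathrm{Id}$. Then $S$ and $V=\mathrm{Id}-S$ are the proximal operators of $\Phi$ and $\Phi^*$.

For $y\in U$, let $K(y)$ and $L(y)=K(y)^\circ$ be the flat cones at $(S(y),V(y))$. Theorem 1.2 and Moreau's decomposition give
$$S'(y;\cdot)=\operatorname{proj}_{K(y)},\qquad V'(y;\cdot)=\operatorname{proj}_{L(y)}.\tag{10}$$

**Step 1: the set $U_0$.** Let $U_0$ be the set of points of $U$ at which $y\mapsto S'(y;z)$ is continuous for every $z$. These maps are $1$-Lipschitz in $z$, so it suffices to test a countable dense set of vectors $z$. Each of them is a pointwise limit of continuous difference quotients. By Baire's theorem, $U_0$ is a dense $G_\delta$ subset of $U$.

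From now on $f\in U_0$, $u=S(f)$ and $v=V(f)$.

**Step 2: polyhedricity.** Let $h\in K(f)$ and $\eta>0$. Since $S'(f;h)=h$, there is $s>0$ such that
$$y\in U\quad\text{and}\quad\|S'(y;h)-h\|\le\eta\qquad\text{whenever }\|y-f\|\le s(\|h\|+\eta).\tag{11}$$

Fix $\varepsilon>0$. Order $[0,s]\times\mathcal H$ by writing $(\tau,y)\preceq(\tau',y')$ when $\tau\le\tau'$ and
$$\|y'-y-(\tau'-\tau)h\|\le\eta(\tau'-\tau),\qquad\|V(y')-V(y)\|\le\varepsilon(\tau'-\tau).$$
Along a chain, $y$ is a Lipschitz continuous function of $\tau$. The chain therefore has a limit as $\tau$ tends to its supremum, and this limit is an upper bound because $V$ is continuous. Zorn's lemma provides a maximal element $(\tau,y)\succeq(0,f)$, and (11) applies to $y$.

Suppose that $\tau<s$. The vector $h':=S'(y;h)$ lies in $K(y)$, so $V'(y;h')=0$ by (10). Also $\|h'-h\|\le\eta$. Hence $(\tau,y)\preceq(\tau+\delta,y+\delta h')$ for small $\delta>0$, which contradicts maximality. Thus $\tau=s$, and we have found $y_\varepsilon$ with
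$$\|y_\varepsilon-f-sh\|\le\eta s,\qquad\|V(y_\varepsilon)-v\|\le\varepsilon s .$$

The number $s$ does not depend on $\varepsilon$. Along some sequence $\varepsilon\to0$, the bounded family $S(y_\varepsilon)=y_\varepsilon-V(y_\varepsilon)$ converges weakly to a point $\tilde u$, while $V(y_\varepsilon)\to v$ strongly. The graph of $\partial\Phi$ is closed under this convergence, so $\tilde u\in\partial\Phi^*(v)$. Weak lower semicontinuity of the norm gives
$$\Big\|\frac{\tilde u-u}{s}-h\Big\|\le\eta .$$
Since $\eta$ is arbitrary, $h\in\mathrm T_{\partial\Phi^*(v)}(u)$.

With Lemma 2.1(c), this proves $K(f)=\mathrm T_{\partial\Phi^*(v)}(u)$. Exchanging $\Phi$ and $\Phi^*$ leaves $U_0$ unchanged and gives $L(f)=\mathrm T_{\partial\Phi(u)}(v)$. As $K(f)^\circ=L(f)$, the function $\Phi$ is polyhedric at $u$ for $v$.

**Step 3: linearity.** For $z,z'\in\mathcal H$, continuity at $f$ gives
$$S(f+tz+tz')-S(f+tz)=\int_0^tS'(f+tz+\tau z';z')\,d\tau=tS'(f;z')+o(t).$$
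Hence $S'(f;\cdot)$ is additive, and its range $K(f)$ is a subspace.

**Step 4: finite dimensions.** At almost every $y\in U$, the map $S$ is differentiable, and by (10) its Jacobian is an orthogonal projector. The trace of this projector is an integer. By continuity at $f$, it equals $d:=\dim K(f)$ almost everywhere in some open ball centered at $f$.

Write $S=\nabla\psi$, where $\psi$ is the Moreau envelope of $\Phi^*$. On this ball the Laplacian of $\psi$ equals $d$ in the sense of distributions, so $\psi$ is smooth by Weyl's lemma and its second derivatives are harmonic. Since the Hessian is a projector of rank $d$, we also have $\sum_{i,j}(\partial_{ij}\psi)^2=d$. Taking the Laplacian of this identity gives $\sum_{i,j,l}(\partial_{ijl}\psi)^2=0$.

Thus $S(y)=u+\operatorname{proj}_{K(f)}(y-f)$ on the ball. This gives the local description of the graph and shows that the ball lies in $U_0$. The proof of Theorem 1.4 is complete. $\square$

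### 2.5. Examples and counterexamples

**Example 2.6.** Let $\Phi=\|\cdot\|_p$ on $\mathbb R^n$, with $n\ge2$ and $1<p<\infty$, and let $u=v=e_1$. Then $\partial\Phi(u)=\{e_1\}$ and the cone (1) is $\mathbb Re_1$, so polyhedricity fails.

Near $0$, the function $E(h)$ is comparable to $\sum_{j\ge2}|h_j|^p$. Hence $K=\mathbb R^n$ for $p>2$ and $K=\mathbb Re_1$ for $p\le2$. On the dual unit sphere near $e_1$, the quantity $1-c_1$ is comparable to $\sum_{j\ge2}|c_j|^{p/(p-1)}$. Hence $L=e_1^\perp$ for $p<2$ and $L=\{0\}$ for $p\ge2$.

The derivative is therefore a complementarity problem exactly when $p\ne2$, and the cone (1) is the right one exactly when $p<2$. The exceptional value $p=2$ is the one used in [2, Counterexample 2.8].

**Example 2.7.** Extended polyhedricity asks that the vectors $k$ with $\operatorname{dist}(v+tk,C)=o(t^2)$ be dense in $\mathrm T_C(v)\cap u^\perp$. Such vectors belong to the closed cone $L$, so this property implies (2). The converse is false. Take
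$$C=\{(x,y,z)\in\mathbb R_+^3:\ y\ge x^{7/4},\ xz\ge y^2\},\qquad v=0,\qquad u=-e_3 .$$
The set $C$ lies in the closed convex cone $\{(x,y,z)\in\mathbb R_+^3:xz\ge y^2\}$, so $\mathrm T_C(0)\cap u^\perp\subset\mathbb R_+e_1$. The points $c_t=(t,t^{7/4},t^{5/2})\in C$ show that equality holds and that (2) is satisfied. However, $\operatorname{dist}(te_1,C)\ge(t/2)^{7/4}$ for $0<t\le1$.

**Example 2.8.** Let $\mathcal H$ be separable, and consider the generalized LASSO penalty
$$\Phi(u)=\sum_{i\ge1}|\langle a_i,u\rangle|,\qquad a_i\ne0,\qquad\sum_i\|a_i\|^{2/3}<\infty .$$
Let $\gamma$ be the law of $\xi_0+\sum_i\|a_i\|^{-2/3}\xi_ia_i$. Here $\xi_0$ is a nondegenerate Gaussian vector with any mean, the $\xi_i$ are standard normal variables, and all are independent. Then
$$w_\gamma([-a_i,a_i])\le\|a_i\|_\gamma\le\|a_i\|^{2/3}.$$
Theorem 1.3 applies to every $A\in\mathcal A(\mathcal H)$. For $\gamma$-almost every $f_0$, it gives the cone
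$$K=\{h:\ \langle a_i,h\rangle=0\text{ for all $i$ such that }\langle a_i,u_0\rangle=0\}.$$

Now suppose that $\dim\mathcal H=\infty$, that $A=\mathrm{Id}$, and that the vectors $a_i/\|a_i\|$ are dense in the unit sphere. We show that the hypothesis and the formula of [2, Theorem 1.1] both fail almost everywhere.

Let $u\ne0$, $v\in\partial\Phi(u)$ and $u'\in\partial\Phi^*(v)$. Then $\Phi(u+u')\ge\langle v,u+u'\rangle=\Phi(u)+\Phi(u')$, so no index satisfies $\langle a_i,u\rangle\langle a_i,u'\rangle<0$. By density, $u'\in\mathbb R_+u$. The cone (1) is therefore the line $\mathbb Ru$.

On the other hand, $B$ is almost everywhere the orthogonal projector onto $K^\perp$. Let $(e_j)$ be an orthonormal basis of eigenvectors of the covariance of $\gamma$. These vectors are also orthogonal in $\mathcal H_\gamma$. Since $V$ takes its values in $\sum_i[-a_i,a_i]$, formula (5) gives, for every $n$,
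$$\int\sum_{j\le n}\langle Be_j,e_j\rangle\,d\gamma=\int\sum_{j\le n}\langle V,e_j\rangle\hat e_j\,d\gamma\le\sum_i\int\Big|\sum_{j\le n}\langle a_i,e_j\rangle\hat e_j\Big|\,d\gamma\le\sum_i\|a_i\|_\gamma .$$
Thus $K$ has finite codimension almost everywhere. In particular $u_0\ne0$, since otherwise $K=\{0\}$, and $K\neq\mathbb Ru_0$. So (1) is not the cone of the derivative, and polyhedricity fails by Lemma 2.1(d).

**Counterexample 2.9.** We construct a continuous norm on a separable Hilbert space that is asymptotically polyhedric everywhere, although for $A=\mathrm{Id}$ it is polyhedric only for a Haar null set of right-hand sides.

*A planar norm.* Let $0<\varepsilon<1$. Choose a compact, perfect, nowhere dense set $Z\subset\mathbb R/\pi\mathbb Z$ whose complementary arcs have lengths $\ell_i$ with $\sum_i\ell_i\le\varepsilon$. Let $\theta_i$ be their midpoints, let $n_i=(-\sin\theta_i,\cos\theta_i)$, and put
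$$\Psi(u):=\varepsilon\sum_i\ell_i^3|\langle n_i,u\rangle|.$$
This norm on $\mathbb R^2$ is $\varepsilon$-Lipschitz continuous. It is polyhedric at $u=0$ by (4). If $u\ne0$ has its polar angle outside $Z$, then near $u$ the norm is a linear function plus a single absolute value, so it is again polyhedric.

Let $u\ne0$ have its angle in $Z$. Then $|\langle n_i,u\rangle|\ge\|u\|\ell_i/\pi$ for all $i$, so $\Psi$ is differentiable at $u$. Only the terms that change sign contribute to $E(h)$, and
$$E(h)\le2\varepsilon\|h\|\sum_{\ell_i\le\pi\|h\|/\|u\|}\ell_i^3=O(\|h\|^3).$$
Thus $K=\mathbb R^2$, and $\Psi$ is asymptotically polyhedric at $u$. Polyhedricity would force $\Psi$ to be linear near $u$. This is impossible, because the $\theta_i$ accumulate at every point of $Z$.

Let $Y$ be the Borel set of those $f$ for which $\operatorname{prox}_\Psi(f)$ is nonzero and has its angle in $Z$. Let $\mathbb D$ be the closed disk of radius $2$ centered at $0$. The nonexpansive map $\operatorname{prox}_\Psi$ sends $Y\cap\mathbb D$ onto a set containing every $u$ with $0<\|u\|\le2-\varepsilon$ and angle in $Z$. Hence
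$$\operatorname{area}(\mathbb D\setminus Y)\le4\pi-(\pi-\varepsilon)(2-\varepsilon)^2\le17\varepsilon .$$

*The product.* Let $\Psi_n$ and $Y_n$ correspond to $\varepsilon=8^{-n}$. On $\mathcal H=\ell^2(\mathbb R^2)$, put $\Phi(u)=\sum_{n\ge1}\Psi_n(u_n)$. Its proximal operator acts coordinatewise. By dominated convergence, assertion (iii) of Theorem 1.2 passes from the factors to $\Phi$. So $\Phi$ is asymptotically polyhedric everywhere.

If $\Phi$ is polyhedric at $u$ for $v$, then each $\Psi_n$ is polyhedric at $u_n$ for $v_n$. To see this, apply the defining inclusion to vectors supported on the $n$-th coordinate. Polyhedricity at $(S(f),V(f))$ therefore requires that $f$ belong to the Borel set
$$X:=\{f:f_n\notin Y_n\text{ for all }n\}.$$
Let $\zeta=(\zeta_n)$ have independent coordinates, uniform on the disks of radius $2^{-n}$. For any $y\in\mathcal H$ and all large $n$, the probability that $y_n+\zeta_n\notin Y_n$ is at most $17\cdot2^{-n}/\pi$. Hence $y+\zeta\in X$ has probability zero, and $X$ is Haar null.

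**Remark 2.10.** Two assumptions of Theorem 1.4 cannot be weakened.

(i) *Separability is needed.* Take $\Psi$ as above and a vector $e\neq0$ with angle in $Z$. Put $\varphi(y)=\Psi(e+y)-\Psi(e)-\langle\nabla\Psi(e),y\rangle$, and let $\Phi(u)=\sum_{j\in I}\varphi(u_j)$ on $\ell^2(I;\mathbb R^2)$, with $I$ uncountable. The product argument shows that $\Phi$ is asymptotically polyhedric everywhere. Every pair $(u,v)$ has a coordinate equal to $(0,0)$, and $\varphi$ is not polyhedric at $0$ for $0$. Hence $\Phi$ is polyhedric nowhere.

(ii) *"Every $f$" cannot be replaced by "almost every $f$".* On $\mathbb R$, take $A=\mathrm{Id}$, and let $\Phi'$ be continuous and strictly increasing, with $\Phi''=0$ outside a null set $N$. Then $S'=1$ outside $S^{-1}(N)$, and $S'=0$ almost everywhere on $S^{-1}(N)$. So assertion (iii) of Theorem 1.2 holds almost everywhere. Yet $\partial\Phi(u)$ and $\partial\Phi^*(v)$ are singletons at every point of the graph, so $\Phi$ is polyhedric nowhere.

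## 3. Conclusion

For a Lipschitz continuous, strongly monotone operator that is semi-differentiable at the solution, the derivative of (VI) is a complementarity problem exactly when the flat cones of $\Phi$ and $\Phi^*$ are mutually polar. In separable spaces, this property and polyhedricity can be far apart in measure. The first holds almost everywhere for the series of Theorem 1.3, while the second may fail almost everywhere. They are close in category, since the first, when it holds throughout an open set, implies the second generically.

Two questions are not settled here. We do not know whether $\sum_i\|a_i\|<\infty$ suffices for the cone formula of Example 2.8 to hold outside a Haar null set. We also do not know whether the asymptotic polyhedricity given by Theorem 1.3 survives the addition of an infinite-dimensional constraint such as an obstacle.

## A. Proof of Lemma 2.1

(a) Let $(h_t,k_t)\in G_t$ tend to $(h,k)$. Then $tk_t\in\partial E(th_t)$, so
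$$E(th_t)+E^*(tk_t)=t^2\langle h_t,k_t\rangle=o(t^2).$$
Both terms are nonnegative. Hence $h\in K$ and $k\in L$.

(b) One inclusion follows from (a). For the other, let $h_t\to h$ with $\varepsilon_t:=E(th_t)=o(t^2)$. The vector $v$ is an $\varepsilon_t$-subgradient of $\Phi$ at $u+th_t$. By the Brøndsted–Rockafellar theorem, $(u+th_t,v)$ lies within $\sqrt{2\varepsilon_t}=o(t)$ of $\operatorname{gph}\partial\Phi$. Thus $\operatorname{dist}((h,0),G_t)\to0$. The formula for $L$ is the same statement for $\Phi^*$.

(c) Rescaling $t$ shows that $K$ is a cone, and convexity of $E$ shows that it is convex. It is closed by (b), because $h\mapsto\limsup_{t\downarrow0}\operatorname{dist}((h,0),G_t)$ is $1$-Lipschitz. The function $E$ vanishes on $\partial\Phi^*(v)-u$, so $K$ contains $\mathrm R_{\partial\Phi^*(v)}(u)$ and its closure. The same arguments apply to $L$.

For $h\in K$ and $k\in L$, with associated families $h_t$ and $k_t$, the Fenchel–Young inequality gives $t^2\langle h_t,k_t\rangle\le E(th_t)+E^*(tk_t)=o(t^2)$. Hence $\langle h,k\rangle\le0$.

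(d) By (c) and polyhedricity,
$$K^\circ\subset\mathrm T_{\partial\Phi^*(v)}(u)^\circ\subset\mathrm T_{\partial\Phi(u)}(v)\subset L\subset K^\circ .$$
All these cones are therefore equal, and taking polars gives the formula for $K$. $\square$
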